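# A sharp threshold for spurious local minimizers in $L_1/S_K$ recovery of graded signals from Gaussian measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $L_1/S_K$ model seeks a $K$-sparse signal in $\mathbb R^n$ by minimizing the ratio of the $\ell_1$-norm to the largest-$K$ norm. The proximal algorithm PGSA_BE is known to reach a critical point of this model. We determine when every critical point whose objective value is no worse than that of basis pursuit must be the signal. We consider $m$ Gaussian measurements, $K\le n^{1-\varepsilon}$, a zero or small penalty parameter, and graded signals, whose sorted magnitudes at least halve every $s$ entries, with $K/s\to\infty$. The transition occurs at
$$m_\star=K+\frac{2K\log(n/K)}{\log(K/s)},$$
and the constant in the second term is sharp. Above it, with high probability, PGSA_BE started from basis pursuit recovers all graded signals. This takes a vanishing fraction of the measurements that basis pursuit needs, and only $O(K)$ of them when $K/s$ is a power of $n$. Below it, for signals that decay at this rate and sufficiently wide box constraints, there is with high probability a spurious local minimizer with a smaller objective value than basis pursuit. We also locate the lowest spurious critical value.

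*MSC:* 90C26, 90C32, 94A12, 60B20

*Keywords:* Fractional programming; Sparse recovery; Largest-$K$ norm; Spurious local minimizer; Phase transition

## 1. Introduction

Ratios of norms are used in sparse recovery because, in experiments, they find signals that $\ell_1$ minimization misses. Li, Shen, Zhang and Zhou [11] introduced the $L_1/S_K$ model
$$\min\left\{F(x):=\frac{\|x\|_1+P(x)}{\|x\|_{(K)}}:\ x\in X,\ x\ne0\right\}.\tag{1.1}$$
Here $\|x\|_{(K)}=x_{[1]}+\dots+x_{[K]}$, where $x_{[i]}$ is the $i$-th largest modulus of an entry of $x$, and $X\subseteq\mathbb R^n$ is a closed box, possibly all of $\mathbb R^n$. For $\lambda>0$ we take $P(x)=\|Ax-b\|_2^2/(2\lambda)$. For $\lambda=0$ we let $P$ be the indicator function of $\{x:Ax=b\}$. Up to a constant factor, these are the penalized and constrained models of [11]. We work in the following setting.

**Assumption 1.** The positive integers $K,s,m$ depend on $n$, and $n\to\infty$.

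(a) $A\in\mathbb R^{m\times n}$ has independent $\mathcal N(0,1/m)$ entries, and $K\le n^{1-\varepsilon}$ for a fixed $\varepsilon>0$.

(b) $B:=K/s\to\infty$, and for a fixed $\xi>0$,
$$m=K+(\xi+o(1))\,\frac{2K\log(n/K)}{\log B}.$$

(c) $b=A\tilde x$, where $\tilde x\in X$ is *$s$-graded*: it has exactly $K$ nonzero entries, and $\tilde x_{[i+s]}\le\tilde x_{[i]}/2$ for $1\le i\le K-s$.

(d) $0\le\lambda\le\sqrt s\,\tilde x_{[K]}/K$.

An $s$-graded signal is called *regular* if also $\tilde x_{[i+s]}\ge\tilde x_{[i]}/4$ for $1\le i\le K-s$. For such a signal, $B$ is comparable to the logarithm of the dynamic range $\tilde x_{[1]}/\tilde x_{[K]}$. It may grow arbitrarily slowly.

**Example 1** *(Geometric decay).* A signal with $\tilde x_{[i]}=2^{-i/s}$ for $i\le K$ is regular, whatever its support and signs.

**Example 2** *(Log-uniform amplitudes).* Let the binary logarithms of the nonzero moduli be independent and uniform on an interval of length $3B/2$. If $s/\log K\to\infty$, concentration of uniform spacings shows that the signal is regular with high probability.

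For a class of fractional programs containing (1.1), the authors of [11] proposed the proximal-gradient-subgradient algorithm with backtracked extrapolation (PGSA_BE) and proved convergence to a critical point. On (1.1) it recovered the signal in all of their trials. In those trials, however, the $K$ largest entries of the initial point already formed the true support. A start that needs no such knowledge is a *basis pursuit solution*, that is, a minimizer of $\|x\|_1$ over $\{x\in X:Ax=b\}$. The iterates never exceed their initial objective value. We therefore ask whether the sublevel set of a basis pursuit solution contains a critical point other than $\tilde x$.

For the related $L_1/L_2$ model, the results of [14,20] give conditions under which the signal is a local or global minimizer. The difference $\|x\|_1-\|x\|_{(K)}$ [9] is known as the trimmed lasso. Amir, Basri and Nadler [2] proved recovery for it on the condition that the algorithm reaches the objective value of the signal, and they exhibited poor local minimizers for large penalty parameters. The guarantees in [12,21] apply to local solutions of nonconvex penalized problems, but with sample sizes of order $K\log n$. Basis pursuit itself succeeds with about $2K\log(n/K)$ measurements [4]. In the proportional regime, reweighting improves on it by a constant factor for certain amplitude distributions [10]. Gamarnik and Zadik [8] found landscape obstructions below the order $K\log n$ for binary signals. Decaying amplitudes are known to help greedy and support detection methods [3,5,17,18].

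We show that the answer changes exactly at $\xi=1$. For $\xi>1$, with high probability and for all $s$-graded signals at once, the sublevel set contains no spurious critical point, and PGSA_BE converges to $\tilde x$ (Theorem 3.3). For example, if $K=n^\gamma$ and $s$ is bounded, then $m_\star\sim(2/\gamma-1)K$. This is below $2K$ for $\gamma>2/3$ and approaches $K$ as $\gamma\to1$.

For $\xi<1$, a regular signal and a wide box, the sublevel set contains a spurious local minimizer with high probability (Theorem 4.4). The lowest spurious critical value is then $1+\tilde x_{[j]}/\tilde x_{[1]}$ with $j\approx(1-\xi)K$, in a sense made precise there.

The formula for $m_\star$ resembles the information threshold of noisy sparse regression [8,15], with $K/s$ in place of the signal-to-noise ratio. Here it describes the landscape of (1.1). It is not a lower bound for other methods, and greedy methods can use fewer measurements on a fixed decaying signal.

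Section 2 collects the tools. Section 3 treats $\xi>1$, and Section 4 treats $\xi<1$. Section 5 closes with the questions that remain.

## 2. Notation and preliminaries

We write $[j]=\{1,\dots,j\}$, and $x_V$ for the vector equal to $x$ on $V$ and zero elsewhere. A *top set* of $x$ is the index set of $K$ entries of largest modulus. Put
$$\sigma(x):=\|x\|_1-\|x\|_{(K)},\qquad \Phi:=\sigma+P,$$
so that $F=1+\Phi/\|\cdot\|_{(K)}$ and $F(\tilde x)=1$. We also use the norm
$$N(z):=\max\{\sqrt K\|z\|_\infty,\ \|z\|_1/\sqrt K\}\ge\|z\|_2 .$$
Its unit ball is the convex hull of the vectors with $K$ entries $\pm1/\sqrt K$ and all other entries zero. The support function of this ball is $\|\cdot\|_{(K)}/\sqrt K$.

The positive constants $c,C$ depend only on fixed parameters such as $\varepsilon$ and $\xi$. Inequalities are asserted for large $n$, and "w.h.p." means with probability tending to one. A quantity is *negligible* if it is eventually below every fixed negative power of $B$. An example is $2^{-cB/\log B}$. Assumption 1 gives
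$$m\asymp m-K\asymp\frac{K\log n}{\log B}=o(K\log n).\tag{2.1}$$
Finally, set
$$K_1:=\lceil K/\log B\rceil,\qquad a(\theta):=\frac{1-\theta}{2\xi}.$$

### 2.1. Critical points and PGSA_BE

A point $x\in\operatorname{dom}F$ is *critical* [11, Definition 3.1] if, for some $y\in\partial\|\cdot\|_{(K)}(x)$, it minimizes over $X$ the convex function
$$z\mapsto\|z\|_1+P(z)-F(x)\langle y,z\rangle .\tag{2.2}$$
At a local minimizer $x$ of $F$, this function vanishes at $x$ and is nonnegative nearby in $X$, for every such $y$. Hence $x$ minimizes (2.2) for every such $y$.

PGSA_BE starts from $x^{-1}=x^0\in\operatorname{dom}F$. It takes $y\in\partial\|\cdot\|_{(K)}(x^k)$ and $u=x^k+\beta_k(x^k-x^{k-1})$, where $0\le\beta_k\le\bar\beta<1$. For $\lambda>0$ and $0<\alpha\le\|A\|_2^{-2}$, it sets
$$x^{k+1}=\operatorname{prox}_{\alpha\lambda\|\cdot\|_1+\iota_X}\big(u-\alpha A^T(Au-b)+\alpha\lambda F(x^k)y\big).$$
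For $\lambda=0$ and any $\alpha>0$, it sets
$$x^{k+1}=\arg\min\Big\{\|z\|_1-F(x^k)\langle y,z\rangle+\tfrac1{2\alpha}\|z-u\|_2^2:\ z\in X,\ Az=b\Big\}.\tag{2.3}$$
The step is redone with $u=x^k$ if $\|x^{k+1}\|_{(K)}/\|x^k\|_{(K)}<\beta_k^2/(1-\epsilon_0)$, where $0<\epsilon_0<1-\bar\beta^2$. By the preceding paragraph, a run started at a local minimizer stays there.

**Proposition 2.1** ([11, Proposition 3.3 and Theorem 3.4]). *Let $b\ne0$. Then $F(x^k)\le F(x^0)$ for all $k$, and every accumulation point of $\{x^k\}$ is a critical point with value at most $F(x^0)$.*

### 2.2. Graded signals

Item (ii) below is familiar from the analysis of hard thresholding algorithms [6].

**Lemma 2.2.** *Let $x\in\mathbb R^n$ and $h=x-\tilde x$.*

(i) *Every restriction $z=\tilde x_V$ satisfies $z_{[i+s]}\le z_{[i]}/2$, $\|z\|_1\le2s\|z\|_\infty$ and $\|z\|_1\le2\sqrt s\|z\|_2$.*

(ii) *If $T$ is a top set of $x$, then $\|\tilde x_{T^c}\|_2\le\sqrt2\|h\|_2$.*

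(iii) *For $y\in\partial\|\cdot\|_{(K)}(x)$, the number $D(y):=\|\tilde x\|_1-\langle y,\tilde x\rangle$ is at most $7\sqrt s\|h\|_2$. It is zero if $\sqrt2\|h\|_2<\tilde x_{[K]}$.*

**Proof.** Moving $s$ places in the sorted entries of $z$ moves at least $s$ places in those of $\tilde x$. This gives the first claim of Item (i). Summing a geometric series gives $\|z\|_1\le2\|z\|_{(s)}$, and the other two claims follow.

For Item (ii), let $S$ be the support of $\tilde x$. Since $|S\setminus T|=|T\setminus S|$, we have $\|x_{S\setminus T}\|_2\le\|x_{T\setminus S}\|_2=\|h_{T\setminus S}\|_2$. Thus
$$\|\tilde x_{T^c}\|_2\le\|h_{S\setminus T}\|_2+\|h_{T\setminus S}\|_2\le\sqrt2\|h\|_2 .$$

For Item (iii), it suffices to take a vertex $y$ of the subdifferential, as $D$ is affine. Such a $y$ is a sign vector on a top set $T$, with $y_ix_i=|x_i|$ on $T$. Let $W=\{i:y_i\tilde x_i<0\}$. Then $D(y)=\|\tilde x_{T^c}\|_1+2\|\tilde x_W\|_1$ and $\|\tilde x_W\|_2\le\|h\|_2$. Items (i) and (ii) give both assertions. $\square$

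### 2.3. Gaussian matrices

**Proposition 2.3.** *Fix $\theta\in[0,1)$, $a_1,a_2>0$, and a deterministic set $J$ of $\lfloor\theta K\rfloor$ indices. Call $V$ admissible if $J\subseteq V$ and $|V|\le K+3K_1$. The following hold w.h.p.*

(i) *$\|Az\|_2\le C\sqrt{\log B}\,N(z)$ for all $z$, and the singular values of the column submatrix $A_J$ lie in $[c,3]$.*

(ii) *$\|A^Tu\|_{(K)}\ge cK\sqrt{(\log n)/m}\,\|u\|_2$ for all $u$. Every $v\in\mathbb R^m$ equals $Ae$ for some $e$ with $N(e)\le\|v\|_2$.*

(iii) *$\|h\|_{(K_0)}\le\|h\|_1/3$ for all $h\in\ker A$, where $K_0=\lfloor cK/\log B\rfloor$.*

(iv) *If $a_1>a(\theta)$, then $\|Au\|_2>B^{-a_1}$ for every unit vector $u$ supported on an admissible set.*

(v) *If $a_1+a_2>a(\theta)$, then no admissible set supports orthonormal vectors $u_1,u_2$ with $\|Au_1\|_2\le B^{-a_1}$ and $\|Au_2\|_2\le B^{-a_2}$.*

Item (ii) is a form of the quotient property [19]. Appendix A contains the proof.

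### 2.4. A sampling lemma

The next statement is a continuous, partite form of the spread lemma [1,7]. Its proof, in Appendix B, adapts the planting argument of Mossel, Niles-Weed, Sun and Zadik [13].

**Proposition 2.4.** *Let $\mu$ be a probability measure on $\mathbb R^d$, and let $\mathcal H\subseteq(\mathbb R^d)^p$ be closed. Let $\nu$ be a measure on $\mathcal H$ of mass $|\nu|\le1$, whose marginal on each nonempty $I\subseteq[p]$ is at most $Q^{|I|}\mu^{\otimes I}$. Let $M\ge64Q$ be an integer. For each $i\in[p]$, draw $M(\lfloor\log_2p\rfloor+1)$ samples from $\mu$, all independently. Then, with probability at least $|\nu|-4(4Q/M)^{1/4}$, one can select one sample for each $i$ so as to obtain a point of $\mathcal H$.*

## 3. Exact recovery by PGSA_BE above the threshold

We first prove an error bound. It improves when the top set of $x$ already contains most of the large entries of $\tilde x$.

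**Lemma 3.1.** *Fix $\theta\in[0,1)$ and $a>a(\theta)$. Let $\tilde x$ be deterministic, and let $J$ index its $\lfloor\theta K\rfloor$ largest entries. W.h.p., every $x$ having a top set $T$ with $|J\setminus T|\le K_1$ satisfies*
$$\|h\|_2\le B^a\Big(\frac{\sigma(x)}{\sqrt K}+\|Ah\|_2\Big),\qquad h=x-\tilde x.\tag{3.1}$$
*For $\theta=0$, this holds w.h.p. for all $x$ and all $s$-graded $\tilde x$ simultaneously.*

**Proof.** Form $V$ from $T$, the next $K_1$ largest entries of $x$, and the $K_1$ largest entries of $z:=\tilde x_{T^c}$. The last group can be chosen to contain $J\setminus T$, so $V$ is admissible.

We have $\|x_{V^c}\|_1\le\sigma(x)$ and $\|x_{V^c}\|_\infty\le\sigma(x)/K_1$. Hence
$$N(x_{V^c})\le(\log B)\,\sigma(x)/\sqrt K.\tag{3.2}$$
By Lemma 2.2 (i), (ii) and $z_{[s]}\le\|z\|_2/\sqrt s$,
$$N(\tilde x_{V^c})\le\sqrt K\,z_{[K_1+1]}\le\sqrt K\,2^{1-\lfloor K_1/s\rfloor}z_{[s]}\le3\sqrt B\,2^{-\lfloor K_1/s\rfloor}\|h\|_2 .$$
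The last coefficient is negligible. Take $a_1\in(a(\theta),a)$. Proposition 2.3 (i) and (iv) give
$$\|h\|_2\le B^{a_1}\|Ah_V\|_2+\|h_{V^c}\|_2\le B^{a_1}\big(\|Ah\|_2+C\sqrt{\log B}\,N(h_{V^c})\big).$$
Insert the two bounds above and absorb the negligible multiple of $\|h\|_2$. This proves (3.1). For $\theta=0$, the events used do not involve $\tilde x$. $\square$

For $x\in\operatorname{dom}F$ we have $\|Ah\|_2=\sqrt{2\lambda P(x)}$, and therefore
$$\frac{\sigma(x)}{\sqrt K}+\|Ah\|_2\le\frac{\Phi(x)}{\sqrt K}+\frac{\lambda\sqrt K}2.\tag{3.3}$$
The next lemma is deterministic.

**Lemma 3.2.** *Let $x$ be a critical point with $F(x)\le1+B^{-1/2}$. If $x$ satisfies (3.1) with $B^a\le\sqrt B/16$, then $x=\tilde x$.*

**Proof.** Compare the values of (2.2) at $\tilde x$ and at its minimizer $x$. Since $\langle y,x\rangle=\|x\|_{(K)}$, their difference is
$$D(y)+(F(x)-1)\langle y,h\rangle-\Phi(x).$$
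For $\lambda>0$, the quadratic term makes this difference at least $\|Ah\|_2^2/(2\lambda)=P(x)$. For $\lambda=0$ it is at least $0=P(x)$. Using $\|y\|_2\le\sqrt K$ and Lemma 2.2 (iii), we obtain
$$\sigma(x)+2P(x)\le D(y)+(F(x)-1)\sqrt K\|h\|_2\le8\sqrt s\|h\|_2.\tag{3.4}$$
Thus the first term on the right of (3.1) contributes at most $\|h\|_2/2$, and $\|h\|_2\le\frac{\sqrt B}8\|Ah\|_2$. Also $\|Ah\|_2^2=2\lambda P(x)\le8\lambda\sqrt s\|h\|_2$. By Assumption 1 (d),
$$\|h\|_2\le B\lambda\sqrt s/8\le\tilde x_{[K]}/8 .$$
It follows that $D(y)=0$ and $\|x\|_{(K)}\ge\frac78K\tilde x_{[K]}>\sqrt K\|h\|_2$. The first inequality of (3.4) now yields
$$\Phi(x)\le\Phi(x)\,\frac{\sqrt K\|h\|_2}{\|x\|_{(K)}}.$$
So $\Phi(x)=0$, and (3.1) gives $h=0$. $\square$

We can now prove the recovery theorem.

**Theorem 3.3.** *Let Assumption 1 (a), (b) hold with $\xi>1$. W.h.p., the following hold simultaneously for all $\tilde x$, $X$ and $\lambda$ satisfying (c), (d).*

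(i) *The set $\mathcal L:=\{x:F(x)\le1+B^{-1/2}\}$ is bounded and contains every basis pursuit solution. Its only critical point is $\tilde x$.*

(ii) *PGSA_BE converges to $\tilde x$ from every $x^0\in\mathcal L$.*

(iii) *If $\lambda=0$, $\alpha\ge\tilde x_{[1]}$ and $x^0\in\mathcal L$, then every iteration at least halves $\|x^k-\tilde x\|_2$. Moreover, $x^k=\tilde x$ for all $k\ge1+\log_2(\sqrt s\,\tilde x_{[1]}/\tilde x_{[K]})$.*

**Proof.** Since $a(0)<1/2$, Lemma 3.1 gives (3.1) for all $x$, with $B^a\le\sqrt B/16$.

We start with Item (i). The point $\tilde x$ is a global minimizer, and by Lemma 3.2 no other point of $\mathcal L$ is critical. For $x\in\mathcal L$ we have $\Phi(x)\le B^{-1/2}(\|\tilde x\|_1+\sqrt K\|h\|_2)$. By (3.1) and (3.3),
$$15\|h\|_2\le\|\tilde x\|_1/\sqrt K+\lambda\sqrt{BK}/2.\tag{3.5}$$
Hence $\mathcal L$ is bounded.

Let $x$ be a basis pursuit solution. The inequality $\|x\|_1\le\|\tilde x\|_1$ gives $\|h\|_1\le2\|h\|_{(K_0)}+2\sum_{i>K_0}\tilde x_{[i]}$. By Proposition 2.3 (iii),
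$$\|h\|_1\le6\cdot2^{-\lfloor K_0/s\rfloor}\|\tilde x\|_1 .$$
So $F(x)-1\le\|h\|_1/(\|\tilde x\|_1-\|h\|_1)$ is negligible, and $x\in\mathcal L$.

Item (ii) follows from Item (i) and Proposition 2.1, since $b\ne0$ by Proposition 2.3 (iv).

For Item (iii), put $h^k=x^k-\tilde x$. By (3.5) and Lemma 2.2 (i), $\|h^k\|_2\le\sqrt s\,\tilde x_{[1]}/3$. Thus $\|u-\tilde x\|_2\le\alpha\sqrt s$, with or without backtracking. Testing the optimality condition of (2.3) at $\tilde x$ gives
$$\begin{aligned}\sigma(x^{k+1})&\le\|x^{k+1}\|_1-\langle y,x^{k+1}\rangle\\&\le D(y)+(F(x^k)-1)\langle y,h^{k+1}\rangle+\tfrac1\alpha\langle u-x^{k+1},h^{k+1}\rangle\\&\le D(y)+2\sqrt s\|h^{k+1}\|_2 .\end{aligned}$$
The last step uses $\langle u-x^{k+1},h^{k+1}\rangle\le\langle u-\tilde x,h^{k+1}\rangle$. By (3.1), $\sigma(x^{k+1})\ge16\sqrt s\|h^{k+1}\|_2$. Hence $14\sqrt s\|h^{k+1}\|_2\le D(y)$, and both claims follow from Lemma 2.2 (iii). $\square$

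**Remark 3.4** *(Noise).* On the same event, let $b=A\tilde x+e$ and let $\lambda>0$ be arbitrary. For a critical point in $\mathcal L$, the comparison leading to (3.4) gives
$$\sigma(x)+\frac{\|Ah\|_2^2}{2\lambda}\le8\sqrt s\|h\|_2+\frac{\|e\|_2^2}{2\lambda}.$$
Combining this with (3.1), as in (3.3), we get
$$\|h\|_2\le\frac{\sqrt B}{16}\Big(\frac{\|e\|_2^2}{\lambda\sqrt K}+\lambda\sqrt K\Big).$$
For $\lambda=\|e\|_2/\sqrt K$, the error is at most $\sqrt B\|e\|_2/8$.

**Remark 3.5** *(Arbitrary amplitudes).* If the columns may be scaled, as in power allocation [5], the theorem applies to any fixed $\bar x$ with $K$ nonzero entries. Measure $b=A\Lambda\bar x$, where $\Lambda=\operatorname{diag}(2^{8Bu_i})$ and the $u_i$ are independent and uniform on $[0,1]$. If $\Lambda\bar x$ is not $s$-graded, then some entry has $s$ others within a factor of two below it. This has probability at most $K\binom Ks(8B)^{-s}\le K(e/8)^s$, which tends to zero for $s\ge\log K$.

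## 4. Spurious local minimizers below the threshold

In this section $\xi<1$, and we add one assumption.

**Assumption 2.** The signal $\tilde x$ is deterministic and regular, and $X$ contains the Euclidean ball of radius $\|\tilde x\|_2$ about $\tilde x$.

Permutations and sign changes of the columns preserve the law of $A$. We may thus take $\tilde x_1\ge\dots\ge\tilde x_K>0$. In Sections 4.1 and 4.2, fix $\theta\in(0,1-\xi)$, so that $a(\theta)>1/2$. Set
$$j=\lfloor\theta K\rfloor,\quad J=[j],\quad p=K-j,\quad t=\tilde x_{j+1},\quad r=\tilde x_{J^c},\quad\omega=\|r\|_2/\sqrt p,$$
$$\eta=\tfrac18\big(a(\theta)-\tfrac12\big),\qquad\kappa=B^{-a(\theta)+\eta}=B^{-1/2-7\eta}.$$
The ratios $t/\tilde x_1$ and $\tilde x_K/t$ are negligible, and regularity gives
$$\|r\|_1\ge st/4,\qquad\|r\|_2\asymp\sqrt s\,t,\qquad\omega\asymp t/\sqrt B,\qquad\|\tilde x\|_1\ge s\tilde x_1/4.\tag{4.1}$$
We shall replace the tail $r$ by $p$ false entries of size about $\omega$, and then find a local minimizer nearby.

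### 4.1. A false support that nearly explains the data

Let $m'=m-j$ and $\mathcal W=[p^{-1/2},2p^{-1/2}]^p$. The following covering statement is akin to those for sparse regression codes [16]. Here the distortion tends to zero, and both the support and the coefficients must vary to reach the sharp exponent.

**Proposition 4.1.** *Let $g\in\mathbb R^{m'}$ satisfy $\sqrt{m'}/2\le\|g\|_2\le2\sqrt{m'}$. Take $n-K$ independent standard Gaussian vectors in $\mathbb R^{m'}$. W.h.p., uniformly in $g$, some $p$ of them form a matrix $Z$ such that $\|Zw-g\|_2\le2\kappa\sqrt{m'}$ for some $w\in\mathcal W$.*

**Proof.** We construct a measure to which Proposition 2.4 applies. Draw $w$ uniformly from $\mathcal W$, and put $\tau^2=\kappa^2+\|w\|_2^2\in[1,5]$ and $\hat w=(w,\kappa)/\tau$. For an independent standard Gaussian $m'\times(p+1)$ matrix $G$, define
$$[Z,\zeta]:=G+(g/\tau-G\hat w)\hat w^T.$$
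Given $w$, this is a standard Gaussian matrix conditioned on $Zw+\kappa\zeta=g$.

W.h.p., $\|g/\tau-G\hat w\|_2\le4\sqrt{m'}$. Since $\kappa\to0$ and $m'/p=o(\log n)$, Gaussian tail bounds show that, w.h.p., $\|\zeta\|_2\le2\sqrt{m'}$ and every column $z_i$ of $Z$ satisfies
$$|\langle g,z_i\rangle|\le5\sqrt{m'\log n}.\tag{4.2}$$
By rotation invariance, the singular values of $[Z,\zeta]$ have the same law as those of $G(I+(\varrho-1)\hat w\hat w^T)$, where $\varrho=\|g\|_2/(\tau\|G\hat w\|_2)$. W.h.p., $\varrho\ge1/10$. Also $m'-p=m-K\ge cm'$, so (A.1) gives, w.h.p.,
$$Z^TZ\succeq cm'I.\tag{4.3}$$

Let $\mathcal H$ be the closed set of matrices that satisfy (4.2), (4.3) and the conclusion of the proposition. Let $\nu$ be the law of $Z$ restricted to $\mathcal H$. Then $|\nu|\to1$.

Fix $I\subseteq[p]$ with $|I|=\ell\ge1$, and let $\tau_I^2=\kappa^2+\|w_{I^c}\|_2^2$. By Bayes' rule, the density of the $I$-marginal of $\nu$ with respect to the standard Gaussian measure is at most
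$$\rho_I:=\mathbb E_w\left[\Big(\frac\tau{\tau_I}\Big)^{m'}\exp\Big(\frac{\|g\|_2^2}{2\tau^2}-\frac{\|g-Z_Iw_I\|_2^2}{2\tau_I^2}\Big)\right].$$
That marginal is carried by matrices $Z_I$ satisfying (4.2) and (4.3). Put $\delta=\eta/(3a(\theta))$ and $Q=(n/K)^{1-\delta}$. We claim that $\rho_I\le Q^\ell$ for such matrices.

Suppose first that $\ell\le(1-\delta)p$. Then $\tau_I^2\ge\delta$, so $(\tau/\tau_I)^{m'}\le\exp(2\ell m'/(\delta p))$. Since $\tau_I\le\tau$, the argument of the exponential in $\rho_I$ is at most
$$\langle g,Z_Iw_I\rangle/\tau^2\le10\ell\sqrt{m'(\log n)/p}.$$
Therefore $\rho_I\le\exp(o(\ell\log n))\le Q^\ell$.

Suppose next that $\ell>(1-\delta)p$. We have $\tau^{m'}\exp(\|g\|_2^2/(2\tau^2))\le C^{m'}$. Fix $w_{I^c}$ and extend the integral over $w_I$ to all of $\mathbb R^\ell$. By (4.3),
$$\mathbb E_{w_I}\exp\Big(-\frac{\|g-Z_Iw_I\|_2^2}{2\tau_I^2}\Big)\le\frac{(2\pi p\tau_I^2)^{\ell/2}}{\det(Z_I^TZ_I)^{1/2}}\le(C\tau_I)^\ell .$$
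Now $m'-\ell=(m-K)+(p-\ell)$. We have $\tau_I\ge\kappa$, and $\tau_I^2\ge(p-\ell)/p$ gives $\tau_I^{-(p-\ell)}\le e^p$. Using (2.1) and Assumption 1 (b), we obtain
$$\rho_I\le C^m\kappa^{-(m-K)}=(n/K)^{(1-3\delta+o(1))p}\le Q^\ell .$$
This proves the claim.

The $n-K$ vectors suffice for Proposition 2.4 with $M\ge c(n/K)/\log n$. Since $n/K\ge n^\varepsilon$, we have $Q/M\to0$, and the result follows. $\square$

**Lemma 4.2.** *W.h.p., there are a set $T_0\subseteq[n]\setminus[K]$ of size $p$ and a vector $x^\sharp$ supported on $V_0:=J\cup T_0$ such that $h^\sharp:=x^\sharp-\tilde x$ satisfies*
$$\|r\|_2\le\|h^\sharp_{T_0}\|_2\le\|h^\sharp\|_2\le C\|r\|_2,\qquad\|Ah^\sharp\|_2\le2\kappa\|r\|_2 .$$
*Moreover, $|x^\sharp_i|\ge\omega$ for all but $o(s)$ indices $i\in V_0$.*

**Proof.** Condition on $A_J$, whose singular values we may assume lie in $[c,3]$. Let the rows of $O\in\mathbb R^{m'\times m}$ be an orthonormal basis of the orthogonal complement of its range. The columns of $\sqrt m\,OA$ with index greater than $K$, together with $g=\sqrt m\,OAr/\|r\|_2$, are independent standard Gaussian vectors.

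By Proposition 4.1 and rescaling, w.h.p. there is a vector $w$, supported on a set $T_0$ as above, with nonzero entries in $[\omega,2\omega]$ and $\|OA(w-r)\|_2\le2\kappa\|r\|_2$. Choose $w$ as a measurable function of $OA$. Define $q=-A_J^\dagger A(w-r)$, supported on $J$, and put $x^\sharp=\tilde x_J+q+w$. Then $h^\sharp=q+w-r$ and $\|Ah^\sharp\|_2=\|OA(w-r)\|_2$.

The components of the remaining columns in the range of $A_J$ are independent of $OA$. So, given $OA$, the vector $q$ is centered Gaussian with covariance
$$m^{-1}\|w-r\|_2^2\,(A_J^TA_J)^{-1}\preceq C\omega^2I.$$
Hence $\|q\|_2\le C\|r\|_2$ w.h.p. By Chebyshev's inequality, the expected number of $i\in J$ with $|q_i|>\tilde x_i/2$ is at most
$$C\omega^2\sum_{i\le j}\tilde x_i^{-2}\le C\omega^2s/t^2\le Cs/B.$$
This number is therefore at most $s/\sqrt B$ w.h.p. For all other $i\in J$ we have $x^\sharp_i\ge t/2\ge\omega$. $\square$

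### 4.2. From the false support to a local minimizer

**Proposition 4.3.** *W.h.p., $F$ has a local minimizer $\hat x\ne\tilde x$ with $F(\hat x)\le1+t/\tilde x_1$.*

**Proof.** We work on the events of Lemma 4.2 and Proposition 2.3, with $a_1=a(\theta)-2\eta$ and $a_2=3\eta$. Every $x$ has a unique representation
$$x-\tilde x=(1-\mu)h^\sharp+d,\qquad\mu\in\mathbb R,\quad d\perp h^\sharp .$$
Consider the compact set
$$\mathcal R=\{x:|\mu|\le\mu_0,\ \|d\|_2\le\rho\},\qquad\mu_0=B^{-1/2-\eta},\quad\rho=B^{-1/2-2\eta}\|r\|_2 .$$
It does not contain $\tilde x$, which has $\mu=1$. We show that $F$ attains its minimum over $\mathcal R$ in the interior.

*Step 1: estimates on $\mathcal R$.* For $x\in\mathcal R$ we have $\|x-\tilde x\|_2\le C\|r\|_2$. Since $t/\tilde x_1$ is negligible, (4.1) and Assumption 2 give $\mathcal R\subseteq X$ and $\|x\|_{(K)}=(1+o(1))\|\tilde x\|_1$ on $\mathcal R$.

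By Proposition 2.3 (ii), there is an $e$ with $Ae=-Ah^\sharp$ and $N(e)\le2\kappa\|r\|_2$. The point $x^\sharp+e$ solves $Ax=b$ and lies in $\mathcal R$. It satisfies $\sigma(x^\sharp+e)\le\|e\|_1\le2\kappa\sqrt K\|r\|_2$.

Let $\hat x$ minimize the lower semicontinuous function $F$ over $\mathcal R$. From now on, $\mu$ and $d$ refer to $\hat x$, and $h=\hat x-\tilde x$. Comparison with $x^\sharp+e$ gives
$$\Phi(\hat x)\le3\kappa\sqrt K\|r\|_2=o(st),\qquad F(\hat x)-1\le t/\tilde x_1.\tag{4.4}$$
Moreover, $\|Ah\|_2^2\le2\lambda\Phi(\hat x)\le\tilde x_K\,st$. As $\tilde x_K/t$ is negligible,
$$\|Ah\|_2\le\kappa\|r\|_2.\tag{4.5}$$

Fix a top set $T$ of $\hat x$. We have $\|\hat x-x^\sharp\|_2\le C\mu_0\|r\|_2=o(\sqrt s\,\omega)$. Hence all but $o(s)$ entries of $\hat x$ on $V_0$ exceed $2\omega/3$ in modulus, and all but $o(s)$ entries off $V_0$ are below $\omega/3$. If $T$ contains an entry below $\omega/3$, then it contains every entry above $2\omega/3$. Whether or not this happens,
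$$|T\setminus V_0|=|V_0\setminus T|=o(s).\tag{4.6}$$

*Step 2: $\|d\|_2<\rho$.* Form $V$ from $V_0$, $T$, the next $K_1$ largest entries of $\hat x$, and $\{j+1,\dots,j+K_1\}$. By (4.6), $V$ is admissible. As in (3.2),
$$N(\hat x_{V^c})\le3\kappa(\log B)\|r\|_2 .$$
Also,
$$N(r_{V^c})\le\sqrt K\,t\,2^{-\lfloor K_1/s\rfloor}\le\kappa\|r\|_2 .$$
Off $V$ we have $h^\sharp=-r$ and $d=\hat x-\mu r$. Furthermore, $Ad=Ah-(1-\mu)Ah^\sharp$. Proposition 2.3 (i) and (4.5) therefore show that
$$\|Ah^\sharp_V\|_2,\quad\|Ad_V\|_2,\quad\|d_{V^c}\|_2\ \le\ \kappa B^{o(1)}\|r\|_2 .$$

Put $u_1=h^\sharp_V/\|h^\sharp_V\|_2$. Since $\|h^\sharp_V\|_2\ge\|r\|_2$, we get $\|Au_1\|_2\le\kappa B^{o(1)}\le B^{-a_1}$. Because $d\perp h^\sharp$,
$$|\langle d_V,u_1\rangle|=\frac{|\langle d_{V^c},h^\sharp_{V^c}\rangle|}{\|h^\sharp_V\|_2}\le\|d_{V^c}\|_2 .$$
So $d':=d_V-\langle d_V,u_1\rangle u_1$ satisfies $\|Ad'\|_2\le\kappa B^{o(1)}\|r\|_2$. This vector is supported on $V$ and orthogonal to $u_1$. Proposition 2.3 (v) gives $\|d'\|_2\le B^{3\eta}\|Ad'\|_2$. Altogether,
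$$\|d\|_2\le B^{-1/2-4\eta+o(1)}\|r\|_2<\rho .$$

*Step 3: $|\mu|<\mu_0$.* Suppose that $|\mu|=\mu_0$, and let $\varsigma=\operatorname{sgn}\mu$. Along the path $x(v)=\hat x+v\varsigma h$, both $1-\mu$ and $d$ are multiplied by $1+v\varsigma$. By Step 2, $x(v)\in\mathcal R$ for small $v>0$. We have
$$F(x(v))-1\le\frac{U(v)}{L(v)},\qquad U(v)=\|x(v)_{T^c}\|_1+P(x(v)),\quad L(v)=\|x(v)_T\|_1,$$
with equality at $v=0$. Also $P(x(v))=(1+v\varsigma)^2P(\hat x)$.

The right derivative of $|x(v)_i|$ at zero is at most $|\hat x_i|+\tilde x_i$. If $\operatorname{sgn}\hat x_i=\varsigma$, it is at most $|\hat x_i|-\tilde x_i$. For $j<i\le K$ we have $\hat x_i=\mu\tilde x_i+d_i$. So the second bound applies to these indices unless $i$ belongs to
$$W:=\{j<i\le K:\ |d_i|\ge\mu_0\tilde x_i\}.$$
Summing over $i\notin T$, we find
$$U'_+(0)\le2\Phi(\hat x)-\|r\|_1+2\|\tilde x_W\|_1+\|r_T\|_1+\|\tilde x_{J\setminus T}\|_1 .$$
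Each of the four nonnegative terms is $o(st)$. For the first, this is (4.4). For the others, Lemma 2.2 and (4.6) give
$$\|\tilde x_W\|_1\le2\sqrt s\,\rho/\mu_0,\qquad\|r_T\|_1\le|T\setminus V_0|\,t,\qquad\|\tilde x_{J\setminus T}\|_1\le\sqrt{2|V_0\setminus T|}\,\|h\|_2 .$$
By (4.1), $U'_+(0)\le-st/5$.

On the other hand, $|L'_+(0)|\le\sqrt K\|h\|_2\le C\sqrt B\,st$, and $U(0)/L(0)$ is negligible by (4.4). Hence $U/L$ has a negative right derivative at zero. This contradicts the choice of $\hat x$.

Thus $\hat x$ is interior to $\mathcal R$, so it is a local minimizer of $F$. Its value is bounded in (4.4). $\square$

### 4.3. The lowest spurious critical value

For $\theta\in(0,1)$, let $E(\theta):=\tilde x_{[\lfloor\theta K\rfloor+1]}/\tilde x_{[1]}$. The main result of this section is as follows.

**Theorem 4.4.** *Let Assumptions 1 and 2 hold with $\xi<1$, and fix $0<\theta_1<1-\xi<\theta_2<1$. W.h.p., the following hold.*

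(i) *$F$ has a local minimizer $\hat x$ with $1<F(\hat x)\le1+E(\theta_1)$.*

(ii) *The only critical point with $F\le1+E(\theta_2)$ is $\tilde x$.*

(iii) *Every basis pursuit solution has $F>1+E(\theta_1)$.*

*In particular, PGSA_BE fails to recover $\tilde x$ from an initial point whose objective value is smaller than that of every basis pursuit solution.*

**Proof.** By Lemma 3.1, w.h.p. (3.1) holds for all $x$ with $a=1/\xi$. In particular, $F(x)=1$ only for $x=\tilde x$. Item (i) then follows from Proposition 4.3 with $\theta=\theta_1$.

The other items use a common estimate. Fix $0<\theta<\theta'<1$, let $t'=E(\theta')\tilde x_1$, and suppose that $F(x)\le1+E(\theta')$. By Lemma 2.2 (i),
$$\Phi(x)\le2st'+E(\theta')\sqrt K\|h\|_2 .$$
Here $E(\theta')$ is negligible, and $\lambda\sqrt K\le t'$. So (3.1) and (3.3) give $\|h\|_2\le6B^{1/\xi}\sqrt s\,t'$. With $j=\lfloor\theta K\rfloor$, the ratio $t'/\tilde x_j$ is negligible. Hence
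$$\|h\|_2=o(\sqrt s\,\tilde x_j).\tag{4.7}$$

For Item (ii), take $\theta'=\theta_2$ and $\theta\in(1-\xi,\theta_2)$. By (4.7) and Lemma 2.2 (ii), a top set $T$ of $x$ satisfies $|[j]\setminus T|\le s\le K_1$. Since $a(\theta)<1/2$, Lemma 3.1 applies with an exponent below $1/2$. If $x$ is critical, Lemma 3.2 gives $x=\tilde x$.

For Item (iii), take $\theta'=\theta_1$ and $\theta=\theta_1/2$. Suppose that a basis pursuit solution $x$ has $F(x)\le1+E(\theta_1)$. By (4.7), $x$ is interior to $X$, and at least $j-s$ of its first $j$ entries are nonzero. Its optimality condition provides a vector $u$ with $A^Tu\in\partial\|\cdot\|_1(x)$. Proposition 2.3 (ii) and (2.1) give $\|u\|_2\le C\sqrt{m/\log n}=o(\sqrt K)$. But Proposition 2.3 (i) gives
$$\sqrt{j-s}\le\|A_{[j]}^Tu\|_2\le3\|u\|_2,$$
which is a contradiction.

The last assertion holds because PGSA_BE started at $\hat x$ stays there. $\square$

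For the signals of Example 1, let $F_{\rm sp}$ be the infimum of $F$ over all critical points other than $\tilde x$. Items (i) and (ii) then say that, in probability,
$$\frac{\log(F_{\rm sp}-1)}{\log(\tilde x_{[1]}/\tilde x_{[K]})}\longrightarrow-(1-\xi).$$

## 5. Conclusion

Under Assumptions 1 and 2, the sublevel set of basis pursuit in the $L_1/S_K$ model loses its spurious critical points at $m_\star=K+2K\log(n/K)/\log(K/s)$. Above this threshold, PGSA_BE recovers the signal without modification, although basis pursuit would need an unbounded multiple of the measurements. Below it, the lowest spurious critical value measures how good an initial point must be for its objective value alone to guarantee recovery.

We have not shown that the particular run started from basis pursuit meets a spurious minimizer when $\xi<1$. The sharp threshold for bounded $K/s$, and its analogue for the coherent cosine matrices tested in [11], are also left open.

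## Appendix A. Proof of Proposition 2.3

We use two standard facts from [6, Chapter 9]. First, an $m\times d$ standard Gaussian matrix $G$ satisfies
$$(\sqrt m-\sqrt d-v)\|z\|_2\le\|Gz\|_2\le(\sqrt m+\sqrt d+v)\|z\|_2\quad\text{for all }z\tag{A.1}$$
with probability at least $1-2e^{-v^2/2}$. Second, if $m\ge Ck\log n$, then w.h.p. $\|h\|_{(k)}\le\|h\|_1/3$ on $\ker A$. The second fact and (2.1) give Item (iii).

For Item (i), apply (A.1) with $v=C\sqrt{K\log n}$ to all sets of $2K$ columns. By (2.1), w.h.p.,
$$\|Az\|_2\le C_0\sqrt{\log B}\,\|z\|_2\quad\text{for all }2K\text{-sparse }z.\tag{A.2}$$
Convexity gives the bound in terms of $N$. The claim on $A_J$ follows from (A.1), because $|J|\le K\le(1-c)m$.

For Item (ii), fix a unit vector $u$. The entries of $\sqrt m\,A^Tu$ are independent standard normal variables. Each exceeds $\sqrt{(\varepsilon/2)\log n}$ in modulus with probability at least $n^{-\varepsilon/3}$. By Chernoff's bound, the probability that fewer than $K$ of them do so is at most $\exp(-n^{1-\varepsilon/3}/8)$.

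Take a union bound over a $1/n$-net of the sphere. The net has at most $(3n)^m$ points, and $m\log(3n)=o(n^{1-\varepsilon/3})$. By (A.2), passing to the nearest net point changes each entry of $\sqrt m\,A^Tu$ by $o(1)$. This proves the first claim. By (2.1), it implies $\|A^Tu\|_{(K)}/\sqrt K\ge\|u\|_2$. Comparing support functions, the image under $A$ of the unit ball of $N$ contains the Euclidean unit ball. This is the second claim.

For Item (v), we may take $|V|=K':=K+3K_1\le2K$. The number of such admissible sets is at most $\exp((1-\theta+o(1))K\log(n/K))$. For each $V$ and $i=1,2$, take a net of the unit sphere of $\mathbb R^V$ with mesh $B^{-a_i}/(C_0\sqrt{\log B})$ and at most $(CB^{a_i}\sqrt{\log B})^{K'}$ points.

On the event (A.2), a violating pair yields net points $v_1,v_2$ with $\|Av_i\|_2\le2B^{-a_i}$ and $|\langle v_1,v_2\rangle|\le1/2$. For a fixed such pair, $Av_1$ has covariance $I/m$, and given $Av_1$, the vector $Av_2$ has covariance at least $3I/(4m)$. Bounding each density by its maximum shows that both norm inequalities hold with probability at most $C^mB^{-(a_1+a_2)m}$. The logarithm of the union bound is thus at most
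$$(1-\theta+o(1))K\log(n/K)-(a_1+a_2)(m-K')\log B+O(m+K\log\log B).$$
This equals $\big(1-\theta-2\xi(a_1+a_2)+o(1)\big)K\log(n/K)$, which tends to $-\infty$.

The same computation with one vector, and with $a_1$ in place of $a_1+a_2$, proves Item (iv). $\square$

## Appendix B. Proof of Proposition 2.4

Reveal the samples in $\lfloor\log_2p\rfloor+1$ rounds, each a $p\times M$ array. A *fragment* is a pair $(I,z_I)$ with $I\subseteq[p]$ and $z_I\in(\mathbb R^d)^I$. After $k$ rounds we construct a measure $\nu_k$ on fragments. It depends on the samples seen so far, has mass at most one, and has the following properties.

(a) Almost every fragment has $|I|\le p/2^k$ and can be completed to a point of $\mathcal H$ by samples already seen.

(b) For every nonempty $J$, we have $\nu_k(J\subseteq I,\ z_J\in\cdot\,)\le Q^{|J|}\mu^{\otimes J}$.

Start with $\nu_0=\nu$. Given $\nu_k$, put $\ell=p/2^k\ge1$. By (b), the part of $\nu_k$ with index set $I$ has a density $f_I$ with respect to $\mu^{\otimes I}$. All laws in the next three paragraphs have total mass $|\nu_k|$.

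Draw $(I,z_I)$ from $\nu_k$ and a uniform position vector $l\in[M]^I$, independently of the next array $W$. Form $Y$ from $W$ by replacing $W_{i,l_i}$ with $z_i$ for $i\in I$. With respect to counting measure times $\mu^{\otimes pM}$, the triple $(I,l,Y)$ has density
$$\pi(I,l,Y)=M^{-|I|}f_I\big((Y_{i,l_i})_{i\in I}\big).$$
Let $\Pi(Y)=\sum_{I,l}\pi(I,l,Y)$. Given $Y$, independently draw $(I',l')$ with probability $\pi(I',l',Y)/\Pi(Y)$. Then $(I',l',Y)$ has the same law as $(I,l,Y)$, so the fragment it selects can be completed by earlier samples.

Put $J=\{i\in I\cap I':l_i=l_i'\}$. The selected entries with $i\in I'\setminus J$ belong to $W$. Hence $(J,z_J)$ can be completed by samples from the first $k+1$ rounds. Define $\nu_{k+1}$ as the law of $(J,z_J)$ given $W$, restricted to $|J|\le\ell/2$. Property (a) holds by construction. Property (b) is inherited, because $(J,z_J)$ is a part of $(I,z_I)$, which is independent of $W$.

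It remains to bound the mass lost. For nonempty $J_0\subseteq I$, let $\Pi_{J_0}$ be the sum of $\pi(I',l',Y)$ over the pairs $(I',l')$ that give $J=J_0$. For each $I'$ there are at most $M^{|I'|-|J_0|}$ such $l'$. Integrating over $W$ and using (b), we get
$$\mathbb E[\Pi_{J_0}\mid I,l,z_I]\le M^{-|J_0|}\sum_{I'\supseteq J_0}\int f_{I'}(z_{J_0},\cdot)\,d\mu^{\otimes(I'\setminus J_0)}\le(Q/M)^{|J_0|}.$$
Since $\Pi$ is the density of $Y$, the event $\{\Pi(Y)\le\delta\}$ has mass at most $\delta$. So the event $\{|J|>\ell/2\}$ has mass at most $\delta+\delta^{-1}2^\ell(Q/M)^{\ell/2}$. Put $\chi=(4Q/M)^{1/4}\le1/2$ and $\delta=\chi^\ell$. The expected loss in this round is then at most $2\chi^\ell$.

The total expected loss is at most $2\sum_{i\ge0}\chi^{2^i}\le4\chi$. After the last round only the empty fragment remains. If it has positive mass, then the samples contain a point of $\mathcal H$. This mass is at most one and has expectation at least $|\nu|-4\chi$, which proves the proposition. $\square$
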